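\documentclass{amsart}
\usepackage{amssymb}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem*{known}{Characterization Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\begin{document}
\title[The size of median trees]{The size of median trees for strategy-proof voting in bounded distributive lattices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Savaglio and Vannucci represent every strategy-proof voting rule for $n$ voters with single peaked preferences on a bounded distributive lattice by a tree of $2^n-1$ medians. We show that this number cannot be lowered even by one. On a chain, a rule whose $2^n$ phantom votes are distinct needs exactly $2^n-1$ medians if it is not idempotent, and at least $2^n-2$ if it is, even when intermediate results may be reused. The value $2^n-1$ is also attained on the lattice of order ideals of a suitable poset with only two levels. On Boolean lattices, by contrast, the tree can be shortened. With $m$ atoms the optimal worst-case size has order $(2^n/\sqrt n)\min\{1,m/\log n\}$, and a single tree of size $O(2^n/\sqrt n)$ yields all strategy-proof rules on all Boolean lattices as its constants vary.
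\end{abstract}

\maketitle

\section{Introduction}

A committee that adopts a voting rule has to write it down, preferably in a form from which its members can see that lying does not pay. When preferences are single peaked, medians provide such a form. Moulin (1980) showed that an anonymous strategy-proof voting rule on a line takes the median of the ballots and of some fixed `phantom' votes. Savaglio and Vannucci (2014), extending an approach of Danilov (1994), dispense with both anonymity and the line. They prove that a voting rule on a bounded distributive lattice is strategy-proof for single peaked preferences exactly when it is computed by a \emph{tree of ternary medians} whose leaves are ballots and constants.

Their tree is large. For $n$ voters it has one phantom vote for each of the $2^n$ coalitions, and $2^n-1$ medians. It is also built in the most direct way, by eliminating the voters one at a time, and its shape ignores both the rule and the lattice. Two questions follow:

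$(i)$ \emph{can the representation theorem be proved with fewer medians?}

$(ii)$ \emph{does the answer depend on the outcome lattice?}

We show that the first answer is no and the second is yes.

\begin{itemize}
\item On a chain, \emph{every} strategy-proof rule with $2^n$ distinct phantom votes needs all $2^n-1$ medians, except that an idempotent rule might save one. This remains true if arbitrary constants are allowed and intermediate results are reused at no cost (Theorem 1 and Corollary 1).

\item The worst case is exactly $2^n-1$ on every bounded distributive lattice whose prime filters contain a `ladder' of length $2^n$. Products of nondegenerate real intervals are of this kind. So is the lattice of order ideals of a certain poset with two levels (Theorem 2 and Corollary 2).

\item On Boolean lattices a factor of order $\sqrt n$ can always be saved. We construct one tree with $O(2^n/\sqrt n)$ medians that does the work of the Savaglio--Vannucci tree on all of them. We also determine the optimal worst-case tree size on each Boolean lattice, up to absolute constant factors (Theorem 3).
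\end{itemize}

Thus choosing one point on a line can take more medians than deciding any number of independent binary issues.

Section 2 explains the measure of size and lists the relevant outcome spaces. Section 3 contains the definitions and statements, and Section 4 illustrates them with two voters. Section 5 compares them with earlier work. The proofs are in Appendix 1, and the facts about prime filters that they use are in Appendix 2.

\section{What should be counted, and in which lattices?}

A ternary median is a committee with three seats that decides by majority. Each seat is taken by a voter, a phantom, or the delegate of another committee. The size of a median tree is the number of committees in this hierarchy.

A convincing lower bound should leave the designer as much freedom as possible. In Theorems 1 and 2 she may use any element of the lattice as a constant, and one committee may send delegates to many others. She may also form larger committees with any quota, which are charged according to their number of seats. Our upper bounds use ordinary trees of ternary medians.

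The following outcome spaces, all considered by Savaglio and Vannucci (2014), show the range of the results.

\begin{example}[\textbf{Choosing a tax rate or a location}]
The outcomes form a closed real interval, as in Moulin (1980), or a product of bounded chains, as in Barber\`a, Gul and Stacchetti (1993). The worst case is $2^n-1$ as soon as one factor has at least $2^n+2$ elements.
\end{example}

\begin{example}[\textbf{Electing a set of candidates}]
The outcomes are the subsets of a set of $m$ candidates, as in Barber\`a, Sonnenschein and Zhou (1991). The optimal tree size grows in proportion to $m$ until $m$ reaches about $\log n$. From then on it has order $2^n/\sqrt n$.
\end{example}

\begin{example}[\textbf{Merging judgments with implications}]
The outcomes are the sets of propositions closed under a given implication order. With no implications this is Example 2. If there are premises and conclusions, and implications run only from the former to the latter, the worst case can already be $2^n-1$.
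\end{example}

\section{Model and results}

Let $N=\{1,\dots,n\}$, $n\geq2$, be the set of voters, and let $X$ be a distributive lattice with bounds $\bot\neq\top$. The \textbf{median} on $X$ is
\[
\mu(a,b,c)=(a\wedge b)\vee(b\wedge c)\vee(a\wedge c).
\]
Logarithms are to base $2$. We write $\beta(r)=\binom{r}{\lfloor r/2\rfloor}$ and use the standard estimate $2^r/(2\sqrt r)\leq\beta(r)\leq2^r/\sqrt r$ for $r\geq1$. Constants in $O(\cdot)$ are absolute.

A total preorder $\succcurlyeq$ on $X$ with a unique best element is \textbf{unimodal} if $a\wedge b\leq c\leq a\vee b$ implies $c\succcurlyeq a$ or $c\succcurlyeq b$. A \textbf{voting rule} is a map $f:X^N\to X$. It is \textbf{strategy-proof} if a voter with a unimodal preference never gains by casting a ballot other than her best element. It is \textbf{idempotent} if $f(a,\dots,a)=a$ for all $a$.

For $S\subseteq N$, let $\chi_S$ be the profile at which the members of $S$ vote $\top$ and the others vote $\bot$. The \textbf{phantom votes} of $f$ are the outcomes $y_S=f(\chi_S)$. We abbreviate $x_S=\bigwedge_{i\in S}x_i$, with $x_\varnothing=\top$.

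Our starting point is Theorem 1 of Savaglio and Vannucci (2014), together with the identity that proves their Lemma 3 and the normal form of Goodstein (1967).\footnote{Savaglio and Vannucci assume $n\geq3$; the case $n=2$ follows by adding a dummy voter. They also show that their locally strictly unimodal domain has the same strategy-proof voting rules, so all our results apply to it as well.}

\begin{known}
A voting rule $f$ is strategy-proof if and only if it is built from ballots and constants by finitely many meets and joins. In that case
\begin{align}
f(x)&=\bigvee_{S\subseteq N}(y_S\wedge x_S),\label{dnf}\\
f(x)&=\mu\big(f(\bot,x_{-i}),\,x_i,\,f(\top,x_{-i})\big)\qquad\text{for each }i\in N.\label{rec}
\end{align}
\end{known}

A strategy-proof rule is therefore determined by its phantom votes. These can be any family that is isotone in $S$, and the rule is idempotent exactly when $y_\varnothing=\bot$ and $y_N=\top$. Applying \eqref{rec} to each voter in turn gives the \textbf{canonical tree}, which has $2^n-1$ medians.

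\begin{definition}
For integers $p,q\geq0$ with $p+q\geq1$, the \textbf{gate of type $(p,q)$} is the operation
\[
(z_1,\dots,z_{p+q+1})\longmapsto\bigvee_{|I|=q+1}\ \bigwedge_{j\in I}z_j .
\]
A \textbf{network} is a finite list of nodes. Each node is a ballot, a constant in $X$, or a gate applied to earlier nodes, repetitions being allowed. The last node is the output. A \textbf{median network} has only gates of type $(1,1)$. It is a \textbf{median tree} if every node except the output is used exactly once as an argument; a ballot or constant may be listed several times.
\end{definition}

The types $(1,1)$, $(0,1)$ and $(1,0)$ are the median, the meet and the join. On a chain, a gate of type $(p,q)$ returns its $(q+1)$-th largest argument. Every network computes a strategy-proof rule.

Let $C(f)$ and $T(f)$ be the least numbers of gates in a median network and in a median tree computing $f$. Let $C(X,n)$ and $T(X,n)$ be their maxima over all strategy-proof rules. The canonical tree shows that
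\[
C(X,n)\leq T(X,n)\leq2^n-1 .
\]

Our first result is a lower bound for each individual rule on a chain.

\begin{theorem}
Let $X$ be a bounded chain, let $f$ be strategy-proof, and let $\Phi=\{y_S:S\subseteq N\}$. If a network with gates of types $(p_1,q_1),\dots,(p_s,q_s)$ computes $f$, then
\[
\sum_j q_j\geq|\Phi\smallsetminus\{y_\varnothing,\top\}|
\qquad\text{and}\qquad
\sum_j p_j\geq|\Phi\smallsetminus\{\bot,y_N\}| .
\]
\end{theorem}

\begin{corollary}
Let $f$ be a strategy-proof rule on a bounded chain whose $2^n$ phantom votes are distinct.

$(i)$ If $f$ is not idempotent, then $C(f)=T(f)=2^n-1$.

$(ii)$ If $f$ is idempotent, then $2^n-2\leq C(f)\leq T(f)\leq2^n-1$.

$(iii)$ If no phantom vote is $\bot$ or $\top$, then a network of binary meets and joins computing $f$ has at least $2^n-1$ meets and at least $2^n-1$ joins. One network attains both bounds.
\end{corollary}

\begin{remark}
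The hard rules include familiar ones. Give the voters positive shares $w_i$ that sum to $1$, and on $X=[0,1]$ let
\[
f(x)=\max\Big\{t\in[0,1]:\sum_{i:\,x_i\geq t}w_i\geq t\Big\}.
\]
This is a weighted form of the linear median studied by Jennings, Laraki, Puppe and Varloot (2021). It can be evaluated by sorting the ballots and adding up shares. Its phantom votes are $y_S=\sum_{i\in S}w_i$, and these are distinct for almost all shares, for instance for $w_i=2^{i-1}/(2^n-1)$. The rule then needs at least $2^n-2$ medians.
\end{remark}

\begin{remark}
Theorem 1 is also tight for Moulin's formula. The median of $n$ ballots and $n+1$ distinct constants other than $\bot,\top$ is a single gate of type $(n,n)$, and both lower bounds equal $n$.
\end{remark}

Outside chains, the number of distinct phantom votes no longer gives such a bound (see Section 4). The following configuration of prime filters restores it.

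\begin{definition}
A \textbf{ladder of length $v$} in $X$ consists of prime filters $P_1,\dots,P_v$ and $Q_1,\dots,Q_v$ such that $P_r\subseteq Q_t$ if and only if $r>t$.
\end{definition}

\begin{theorem}
Let $X$ be a bounded distributive lattice with a ladder of length $2^n$. Then there is a strategy-proof rule on $X$ such that every network computing it has $\sum_jp_j\geq2^n-1$ and $\sum_jq_j\geq2^n-1$. In particular,
\[
C(X,n)=T(X,n)=2^n-1 .
\]
\end{theorem}

\begin{corollary}
The equalities $C(X,n)=T(X,n)=2^n-1$ hold in both of the following cases:

$(i)$ $X$ is a product of bounded chains, one of which has at least $2^n+2$ elements;

$(ii)$ $X$ is the lattice of order ideals of the poset on $\{u_t,u_t':1\leq t\leq2^n\}$ whose only strict relations are $u_t'<u_r$ for $r>t$.
\end{corollary}

The poset in $(ii)$ has no chain of three elements. If a poset has no chain of two elements, its order ideals form a Boolean lattice, and there the canonical tree can be improved. The construction takes four lemmas.

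The first says that the minimal winning coalitions of a binary vote come in clusters. Erasing the same $k$ random voters from all of them leaves, on average, far fewer distinct sets than Sperner's bound allows before the erasure.

\begin{lemma}
Let $\mathcal A$ be an antichain of subsets of a set $Z$ with $z$ elements, and let $B$ be a uniformly random $k$-subset of $Z$. Then
\[
\mathbb E\,\big|\{A\smallsetminus B:A\in\mathcal A\}\big|\leq(k+1)\,\beta(z-k).
\]
\end{lemma}

\begin{definition}
A \textbf{scheme} is a term built by binary meets and joins from ballots and parameters, in which each parameter occurs once. Its \textbf{size} is its number of leaves. Its \textbf{instances} are the monotone Boolean functions of the ballots obtained by setting every parameter to $0$ or $1$. A \textbf{copy} of a scheme has the same ballots and new parameters.
\end{definition}

For nonempty $B\subseteq N$, the scheme $M_B=\bigwedge_{i\in B}(x_i\vee c_i)$, with parameters $c_i$, has size $2|B|$. Its instances are the functions $x_E$ with $E\subseteq B$.

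Given a sequence $\pi=(i_1,\dots,i_{2H})$ of distinct voters, put $B_h=\{i_1,\dots,i_{2h}\}$ for $0\leq h\leq H$. Let $W_0$ be a single parameter, and let
\[
W_h=M_{B_h\smallsetminus B_{h-1}}\wedge(W_{h-1}\vee W_{h-1}'),
\]
where $W_{h-1}'$ is a copy of $W_{h-1}$. Then $W_h$ has size $5\cdot2^h-4$, and the zero function is one of its instances. At each step the number of coalitions within $B_h$ quadruples, while the size only about doubles. A \textbf{$\pi$-piece of order $h$} is a function $x_E\wedge w$, where $E\cap B_h=\varnothing$ and $w$ is an instance of $W_h$.

The next lemma packs the clusters into pieces.

\begin{lemma}
Let $g$ be a monotone Boolean function of the ballots in $Z\subseteq N$, let $z=|Z|$, and let $1\leq H\leq z/4$. For at least half of the sequences $\pi$ of $2H$ distinct members of $Z$, the function $g$ is a join of at most $20\cdot2^{z-H}/\sqrt z$ $\pi$-pieces of order $H$, all with $E\subseteq Z$.
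\end{lemma}

Which sequences are good depends on $g$. The third lemma removes that dependence.

\begin{lemma}
There is a scheme $U_n$ of size $O(2^n/\sqrt n)$ that has every monotone Boolean function of $n$ ballots as an instance.
\end{lemma}

If the scheme may depend on the function, a classical device of Lupanov (1960) saves a further logarithm.

\begin{lemma}
Every monotone Boolean function of $n$ ballots is an instance of some scheme of size $O\big(2^n/(\sqrt n\log n)\big)$.
\end{lemma}

On every Boolean lattice, the better of these two constructions has the optimal order.

\begin{theorem}
There are absolute constants $c_1,c_2>0$ with the following property. Let $X$ be a Boolean lattice. Let $m$ be its number of atoms if $X$ is finite, and let $m=\infty$ otherwise. Then, for all $n\geq2$,
\[
c_1\frac{2^n}{\sqrt n}\min\Big\{1,\frac m{\log n}\Big\}\leq T(X,n)\leq c_2\frac{2^n}{\sqrt n}\min\Big\{1,\frac m{\log n}\Big\}.
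\]
If $m\geq n$, the same bounds hold for $C(X,n)$. Moreover, for each $n$ there is one median tree with at most $c_22^n/\sqrt n$ gates that computes every strategy-proof rule on every Boolean lattice, only its constants depending on the lattice and the rule.
\end{theorem}

Corollary 1 requires a chain with exponentially many elements. For trees, far fewer elements suffice to make the canonical size optimal up to a constant factor, and the critical number is $n^{1/2+o(1)}$.

\begin{corollary}
Let $X$ be a finite chain with $d$ elements. Then $T(X,n)=O\big(d\,2^n/(\sqrt n\log n)\big)$. For every $\varepsilon>0$ there is $c_\varepsilon>0$ such that, for all sufficiently large $n$, $T(X,n)\geq c_\varepsilon2^n$ whenever $d\geq n^{1/2+\varepsilon}$.
\end{corollary}

\section{A simple example: one rule on a chain and on a Boolean lattice}

Two partners decide which of four projects $a,b,c,d$ to undertake. Project $a$ goes ahead if either partner wants it, $b$ if partner $2$ wants it, $c$ if both want it, and $d$ never. The phantom votes are
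\[
y_\varnothing=\varnothing,\qquad y_{\{1\}}=\{a\},\qquad y_{\{2\}}=\{a,b\},\qquad y_{\{1,2\}}=\{a,b,c\},
\]
and the canonical tree is
\[
\mu\Big(\mu\big(\varnothing,x_2,\{a,b\}\big),\ x_1,\ \mu\big(\{a\},x_2,\{a,b,c\}\big)\Big).
\]

Suppose first that each project requires the preceding ones. Ballots and outcomes then lie in the chain
\[
\varnothing\subset\{a\}\subset\{a,b\}\subset\{a,b,c\}\subset\{a,b,c,d\}.
\]
Consider the profile at which both partners vote $\varnothing$. The left inner median discards $\{a,b\}$ as its largest argument, the right one discards $\{a,b,c\}$, and the outer one discards $\{a\}$. The proof of Theorem 1 shows that, in any median network for this rule, each of these three outcomes is discarded in this way at this one profile. A median discards only one argument from above, so three medians are needed.

Now let the projects be independent, so that all sixteen sets are outcomes. The rule has to be computed at more profiles, and yet two medians suffice:
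\[
f(x_1,x_2)=\mu\Big(\mu\big(\varnothing,x_1,\{a,c\}\big),\ x_2,\ \{a,b\}\Big).
\]
To verify this it is enough to compare the four phantom votes. The constant $\{a,c\}$ gives partner $1$ a say on $a$ and $c$ and none on $b$. No element of the chain does so. Theorem 3 exploits this freedom on a large scale: in a Boolean lattice the constants can be programmed separately for each issue.

\section{Related literature and concluding remarks}

Our results locate the limits of the median tree representation in three respects.

$(i)$ The tree of Savaglio and Vannucci (2014) has exactly the least possible number of medians for a representation valid on all bounded distributive lattices. Reusing subtrees does not help.

$(ii)$ This remains so for lattices of order ideals of posets with two levels.

$(iii)$ On Boolean lattices with at least $\log n$ atoms, it exceeds the optimal worst-case tree size by a factor of order $\sqrt n$.

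Identity \eqref{rec} is the median decomposition of Marichal (2009). Couceiro and Marichal (2010) discuss its use for producing median expressions, and remark that these appear not to be optimal. Couceiro, Mercuriali, P\'echoux and Saffidine (2019) give a sound and complete calculus for simplifying median expressions of lattice polynomials, and study the complexity of recognizing minimal ones. We know of no earlier determination of the worst-case size. Corollary 1 is a lattice counterpart of the optimality of Horner's rule (Pan (1966)). Its proof is closer to the folklore argument that a knockout tournament needs one match for each loser.

Jennings, Laraki, Puppe and Varloot (2021) compare several representations of strategy-proof rules on a line by the running times of the associated algorithms. Their fast algorithms inspect the ballots and then decide which phantom votes to look up. Corollary 1 and Remark 1 show that no fixed arrangement of medians can match them, even when the phantom votes are easy to compute.

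The lattice with two elements belongs to the classical theory of monotone Boolean functions; see Pippenger (1978), Red'kin (1979) and the survey of Korshunov (2003). We claim no novelty for that case, or for the bound in Lemma 4, which is proved here to keep the paper self-contained. The lower bounds in Theorem 3 and Corollary 3 use the counting method of Riordan and Shannon (1942). Lemma 1 adapts Lubell's (1966) proof of Sperner's theorem, which is its case $k=0$.

The main new step in Theorem 3 is Lemma 3. It is classical that $O(2^n/\sqrt n)$ bits describe a monotone Boolean function (see Hansel (1966)). Lemma 3 says that such a description can be decoded by one monotone \emph{tree} of the same order of size. For networks, a bound of this order can also be obtained by combining the known monotone circuits of size $O(2^n/n^{3/2})$ with the universal circuits of Valiant (1976). That route relies on reusing intermediate results, and so does not yield a tree of this size.

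Some questions remain. We have not closed the gap of one median in Corollary 1$(ii)$. We also do not classify the lattices whose worst case is $2^n-1$, since ladders are only shown to be sufficient.

\section{Appendix 1: Proofs}

\begin{proof}[Proof of Theorem 1]
By duality it suffices to prove the first inequality. Each node $u$ computes an isotone function of the ballots. Let $\ell(u)$ be its value at $\chi_\varnothing$. Say that a gate $u$ \emph{discards} an outcome $a$ if $a>\ell(u)$ and $a=\ell(u')$ for some argument $u'$ of $u$. A gate of type $(p,q)$ returns its $(q+1)$-th largest argument, so it discards at most $q$ outcomes. It is thus enough to show that every $a\in\Phi\smallsetminus\{y_\varnothing,\top\}$ is discarded by some gate.

Let $a=y_S$, so that $\bot\leq y_\varnothing<a<\top$. At the profile $\chi_S$ the output has value $a$, and each gate has the same value as one of its arguments. Going backwards from the output, we find nodes $u_0,\dots,u_k$, all with value $a$ at $\chi_S$, such that $u_k$ is the output, each $u_{j-1}$ is an argument of $u_j$, and $u_0$ is not a gate. Ballots have value $\bot$ or $\top$ at $\chi_S$, so $u_0$ is the constant $a$.

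By isotony, $\ell(u_j)\leq a$ for all $j$. Moreover $\ell(u_0)=a$ and $\ell(u_k)=y_\varnothing<a$. If $j$ is the first index with $\ell(u_j)<a$, then $\ell(u_{j-1})=a$, and so $u_j$ discards $a$.
\end{proof}

\begin{proof}[Proof of Corollary 1]
In a median network, both sums in Theorem 1 equal the number of gates. The first bound is $2^n-1$ if $y_N\neq\top$, and the second is $2^n-1$ if $y_\varnothing\neq\bot$. Both are always at least $2^n-2$. With the canonical tree, this proves $(i)$ and $(ii)$.

In $(iii)$ the two sums count the meets and the joins. The bounds are attained because \eqref{rec} can be written as $f(x)=f(\bot,x_{-i})\vee(x_i\wedge f(\top,x_{-i}))$.
\end{proof}

\begin{proof}[Proof of Theorem 2]
Let $v=2^n$, and list the coalitions as $S_1,\dots,S_v$ so that $S_r\subseteq S_t$ implies $r\leq t$. For $r\leq t$ choose $a_{rt}\in P_r\smallsetminus Q_t$, and put
\[
b_r=\bigwedge_{t\geq r}a_{rt},\qquad y_{S_t}=b_1\vee\dots\vee b_t .
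\]
Then $b_r\in P_r$, and $b_r\notin Q_t$ for $t\geq r$. Since $Q_t$ is prime,
\begin{equation}\label{sep}
y_{S_t}\in P_t\smallsetminus Q_t\qquad(1\leq t\leq v).
\end{equation}
The family $(y_S)$ is isotone. Let $f$ be the strategy-proof rule with these phantom votes, and take any network computing $f$.

We transfer this network to the chain $K=\{0,1,\dots,v+1\}$. Keep its gates, and replace each constant $a$ by
\[
\rho(a)=\max\big(\{0\}\cup\{t:a\in P_t\}\big).
\]
The map $\rho$ need not be a homomorphism, so we compare the two networks through a relation. Call $(a,k)\in X\times K$ \emph{matched} if, for all $1\leq t\leq v$,
\[
a\in P_t\ \Rightarrow\ k\geq t,\qquad\text{and}\qquad k>t\ \Rightarrow\ a\in Q_t .
\]
The pairs $(\bot,0)$ and $(\top,v+1)$ are matched. So is every pair $(a,\rho(a))$, because $\rho(a)>t$ gives $a\in P_{\rho(a)}\subseteq Q_t$.

Now apply a gate of type $(p,q)$ to matched pairs $(a_j,k_j)$, coordinatewise, and call the result $(a,k)$. We use Fact 1 of Appendix 2. If $a\in P_t$, then at least $q+1$ of the $a_j$ lie in $P_t$. The corresponding $k_j$ are at least $t$, whence $k\geq t$. If $k>t$, then at least $q+1$ of the $k_j$ exceed $t$. The corresponding $a_j$ lie in $Q_t$, whence $a\in Q_t$. So $(a,k)$ is matched.

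By induction on the nodes, the outputs of the two networks at their respective profiles $\chi_{S_t}$ are matched. By \eqref{sep}, the output in $K$ is exactly $t$. The new network therefore computes a rule on $K$ with phantom votes $1,\dots,v$. Theorem 1 gives $\sum_jp_j\geq v-1$ and $\sum_jq_j\geq v-1$.
\end{proof}

\begin{proof}[Proof of Corollary 2]
$(i)$ In the long factor, choose elements $e_1<\dots<e_{2^n}$ other than its bounds. Let $P_t$ consist of the outcomes whose coordinate in that factor is at least $e_t$, and $Q_t$ of those whose coordinate exceeds $e_t$.

$(ii)$ Let $P_t$ consist of the order ideals containing $u_t$, and $Q_t$ of those containing $u_t'$.

In both cases these sets are prime filters, and $P_r\subseteq Q_t$ exactly when $r>t$. Theorem 2 applies.
\end{proof}

\begin{proof}[Proof of Lemma 1]
Order $Z$ uniformly at random, and let $Z_r$ be the set of its first $r$ elements. For $0\leq r\leq z-k$, let $\Gamma_r$ be the event that $Z_r\subseteq A\subseteq Z_{r+k}$ for some $A\in\mathcal A$.

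The pair $(Z_{r+k}\smallsetminus Z_r,\,Z_r)$ is a uniformly random pair $(B,E)$ of disjoint sets of sizes $k$ and $r$. The event $\Gamma_r$ says that $E=A\smallsetminus B$ for some $A\in\mathcal A$. Hence the expectation in the lemma equals
\[
\sum_{r=0}^{z-k}\binom{z-k}{r}\Pr(\Gamma_r)\leq\beta(z-k)\sum_{r=0}^{z-k}\Pr(\Gamma_r).
\]

We may assume $\mathcal A\neq\varnothing$. For a given order, let $\tau$ be the first index such that $Z_\tau$ includes a member of $\mathcal A$. If $\Gamma_r$ occurs, then $\tau\leq r+k$. Also $\tau\geq r$, since otherwise one member of $\mathcal A$ would be properly included in another. So at most $k+1$ of the events $\Gamma_r$ occur, and their probabilities sum to at most $k+1$.
\end{proof}

\begin{proof}[Proof of Lemma 2]
Write $g=\bigvee_{A\in\mathcal A}x_A$, where $\mathcal A$ is the antichain of minimal winning coalitions of $g$. Fix $\pi$, and put $\mathcal A_h=\{A\smallsetminus B_h:A\in\mathcal A\}$ and $t_h=|\mathcal A_h|$. For $h=0,\dots,H$ we write $g$ as a join of some number $\sigma_h$ of $\pi$-pieces of order $h$, each having its set $E$ in $\mathcal A_h$. For $h=0$ we use the pieces $x_A\wedge1$, so $\sigma_0=t_0$.

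To pass from $h$ to $h+1$, group the pieces by their sets $E$. There are at most $t_h$ groups. Add the piece $x_E\wedge0$ to each group of odd size, and then split each group into pairs. The join of a pair is
\[
x_E\wedge(w\vee w')=x_{E\smallsetminus B_{h+1}}\wedge\big[x_{E\cap B_{h+1}}\wedge(w\vee w')\big].
\]
Since $E\cap B_{h+1}\subseteq B_{h+1}\smallsetminus B_h$, the bracket is an instance of $W_{h+1}$. Also $E\smallsetminus B_{h+1}\in\mathcal A_{h+1}$. This gives a representation of order $h+1$ with $\sigma_{h+1}\leq(\sigma_h+t_h)/2$. Consequently
\[
2^H\sigma_H\leq t_0+\sum_{h=0}^{H-1}2^ht_h .
\]

Now let $\pi$ be uniformly random. Then $B_h$ is a uniformly random $2h$-subset of $Z$, and $z-2h\geq z/2$. Lemma 1 gives
\[
\mathbb E\,t_h\leq(2h+1)\,\beta(z-2h)\leq(2h+1)\,4^{-h}\sqrt2\,\frac{2^z}{\sqrt z}.
\]
Since $\sum_{h\geq0}(2h+1)2^{-h}=6$, it follows that
\[
\mathbb E\,[2^H\sigma_H]\leq7\sqrt2\,\frac{2^z}{\sqrt z}<10\,\frac{2^z}{\sqrt z}.
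\]
Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma 3]
For bounded $n$ we can use \eqref{dnf} with parameters in place of the $y_S$, so let $n$ be large. Split $N$ into a set $Y$ of $\lfloor n/2\rfloor$ voters and a set $Z$ of $z=\lceil n/2\rceil$ voters. Put $H=\lceil\log n\rceil$, and let $R$ be the number of sequences $\pi$ of $2H$ distinct members of $Z$. For large $n$ we have $H\leq z/4$ and $R\leq n^{2H}\leq2^{|Y|}$.

For each $\pi$, let $G_\pi$ be the join of $\lfloor20\cdot2^{z-H}/\sqrt z\rfloor$ copies of $M_{Z\smallsetminus B_H}\wedge W_H$. Each copy has size at most $2z+5\cdot2^H\leq7\cdot2^H$, so $G_\pi$ has size at most $140\cdot2^z/\sqrt z$. A copy can be set to $0$, or to any $\pi$-piece of order $H$ with $E\subseteq Z$. By Lemma 2, every monotone Boolean function of the ballots in $Z$ is an instance of $G_\pi$ for at least $R/2$ sequences $\pi$.

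For each $\pi$ take $\lceil2^{|Y|+1}/R\rceil$ copies of $M_Y\wedge G_\pi$, and call them \emph{slots}. Let $U_n$ be the join of all the slots. There are at most $2^{|Y|+1}+R\leq3\cdot2^{|Y|}$ of them, so $U_n$ has size at most
\[
3\cdot2^{|Y|}\Big(n+140\,\frac{2^z}{\sqrt z}\Big)=O\Big(\frac{2^n}{\sqrt n}\Big).
\]

Let $g$ be any monotone Boolean function of the $n$ ballots. For $D\subseteq Y$, let $g_D$ be obtained from $g$ by setting the ballots in $D$ to $1$ and those in $Y\smallsetminus D$ to $0$. By monotonicity,
\[
g=\bigvee_{D\subseteq Y}(x_D\wedge g_D).
\]
Each of these $2^{|Y|}$ terms is an instance of at least $(R/2)(2^{|Y|+1}/R)=2^{|Y|}$ slots. We can therefore assign the terms, one after another, to distinct slots that have them as instances. Setting the remaining slots to $0$ exhibits $g$ as an instance of $U_n$.
\end{proof}

\begin{proof}[Proof of Lemma 4]
Again let $n$ be large. Apply Lemma 2 with $Z=N$ and $H=\lfloor\log\log n\rfloor-6$, so that $(\log n)/128<2^H\leq(\log n)/64$. For some $\pi$, the given function is a join of
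\[
\sigma=O\big(2^n/(\sqrt n\log n)\big)
\]
distinct pieces $x_E\wedge w$. The scheme $W_H$ has size at most $(\log n)/10$, so there are at most $n^{1/10}$ possible functions $w$. The pieces with $E=\varnothing$ thus need at most $n^{1/10}\log n$ leaves in all, and we set them aside.

We next find a family $\mathcal D$ of $O(2^nn^{-9/10})$ subsets of $N$ such that every nonempty $E\subseteq N$ has a member $i$ with $E\smallsetminus\{i\}\in\mathcal D$. Select each subset independently with probability $n^{-9/10}$. A set $E$ with at least $n/4$ members fails the requirement with probability at most $\exp(-n^{1/10}/4)$. By Hoeffding's inequality there are at most $2^ne^{-n/8}$ smaller sets. Adding one subset for each failure gives a suitable family of expected size $O(2^nn^{-9/10})$.

Write each remaining piece as $x_D\wedge x_i\wedge w$ with $D\in\mathcal D$. The join of these pieces then takes the form
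\[
\bigvee_{D\in\mathcal D}(x_D\wedge F_D),\qquad F_D=\bigvee_w\Big(w\wedge\bigvee_{i\in I(D,w)}x_i\Big),
\]
where terms containing an empty join are omitted and $\sum_{D,w}|I(D,w)|\leq\sigma$. With a copy of $W_H$ for each occurrence of $w$, the terms $F_D$ have at most $\sigma+|\mathcal D|\,n^{1/10}\log n$ leaves altogether.

It remains to pay for the factors $x_D$. Fix a set $L$ of $\lceil2\log n\rceil$ voters. Group the sets $D$ according to $D\smallsetminus L$, and write the common factor $x_{D\smallsetminus L}$ once for each group. All the factors then take at most $n2^{n-|L|}+|L||\mathcal D|$ leaves. The total size is
\[
\sigma+O(2^nn^{-4/5}\log n)=O\big(2^n/(\sqrt n\log n)\big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem 3]
\emph{Upper bounds.} We have $a\wedge b=\mu(a,b,\bot)$ and $a\vee b=\mu(a,b,\top)$. So a scheme of size $s+1$ becomes a median tree with $s$ gates once its parameters are replaced by elements of $X$.

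Let $f$ be strategy-proof. Its phantom votes generate a finite Boolean subalgebra $X_0$ of $X$, with at most $m$ atoms. For each atom $a$ of $X_0$, let $g_a$ be the monotone Boolean function whose winning coalitions are the sets $S$ with $a\leq y_S$. Choose a setting of the parameters of $U_n$ that yields $g_a$. Now replace each parameter by the join of those atoms $a$ for which it was set to $1$.

The value of the resulting tree at $\chi_S$ lies in $X_0$. The indicator of $\{b\in X_0:b\geq a\}$ preserves meets, joins and bounds, so this value lies above an atom $a$ exactly when $a\leq y_S$. It therefore equals $y_S$. The tree has the same phantom votes as $f$, and so computes $f$. By Lemma 3, this proves the last assertion of the theorem and the bound $T(X,n)=O(2^n/\sqrt n)$.

Alternatively, let $V_a$ be the term for $g_a$ given by Lemma 4, with $0$ and $1$ read as $\bot$ and $\top$. Then $\bigvee_a(a\wedge V_a)$ also has phantom votes $y_S$. For finite $m$ this gives $T(X,n)=O\big(m2^n/(\sqrt n\log n)\big)$.

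\emph{Lower bound for trees on finite lattices.} Let $X$ be any finite distributive lattice, let $\nu$ be its number of strategy-proof rules, and let $s=T(X,n)\geq1$. Since $\mu(\bot,u,\top)=u$, every such rule has a tree with exactly $s$ gates. There are at most $8^s$ shapes of ordered ternary trees with $s$ gates, and each has $2s+1\leq3s$ leaves. Hence $\nu\leq8^s(n+|X|)^{3s}$, that is,
\begin{equation}\label{count}
T(X,n)\geq\frac{\log\nu}{3\big(1+\log(n+|X|)\big)} .
\end{equation}

There are at least $2^{\beta(n)}$ monotone Boolean functions, because the values on coalitions of size $\lfloor n/2\rfloor$ can be prescribed freely. If $X$ is Boolean with $m$ atoms, a rule may use any such function for each atom, so $\log\nu\geq m\beta(n)$. Also $n+2^m\leq n2^m$. Thus \eqref{count} yields
\[
T(X,n)\geq\frac{m\beta(n)}{3(1+m+\log n)}\geq\frac{\beta(n)}9\min\Big\{1,\frac m{\log n}\Big\}.
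\]

\emph{Lower bound for networks when $n\leq m\leq\infty$.} By Fact 2 of Appendix 2, there is a lattice homomorphism of $X$ onto a Boolean subalgebra $X_1$ with $n$ atoms that fixes $X_1$ pointwise. Extend a strategy-proof rule on $X_1$ to $X$ by \eqref{dnf}. Applying the homomorphism to the constants of a network for the extension gives a network for the original rule. Hence $C(X,n)\geq s$, where $s=C(X_1,n)$.

We have $1\leq s<2^n$. Every strategy-proof rule on $X_1$ has a median network with exactly $s$ gates whose output is the last gate. Each of the $3s$ arguments is chosen among at most $n+2^n+s\leq2^{n+2}$ possibilities. So $3s(n+2)\geq n\beta(n)$, and $s\geq\beta(n)/6$. Since $T(X,n)\geq C(X,n)$, this also proves the lower bound for trees when $X$ is infinite.
\end{proof}

\begin{proof}[Proof of Corollary 3]
For $a\in X\smallsetminus\{\bot\}$, let $V_a$ be the term given by Lemma 4 for the function whose winning coalitions are the sets $S$ with $a\leq y_S$. Then $\bigvee_a(a\wedge V_a)$ has phantom votes $y_S$. This proves the upper bound.

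By Chebyshev's inequality, at least three quarters of the coalitions satisfy $\big||S|-n/2\big|<\sqrt n$. These coalitions have at most $3\sqrt n$ different sizes. Assign to those sizes, in increasing order, disjoint intervals of $X$ with $b=\lfloor d/(3\sqrt n)\rfloor$ elements each. Choose each such $y_S$ freely in the interval assigned to $|S|$. Give the smaller coalitions the value $\bot$ and the larger ones the value $\top$. Every choice is isotone, so $\log\nu\geq\frac34\,2^n\log b$.

If $d\geq n^{1/2+\varepsilon}$ and $n$ is large, then
\[
\log b\geq\frac{2\varepsilon}{1+2\varepsilon}\log d-3,\qquad\log(n+d)\leq1+2\log d .
\]
The lower bound now follows from \eqref{count}.
\end{proof}

\section{Appendix 2: Prime filters}

A \emph{prime filter} of $X$ is a set $P\subseteq X$ whose indicator is a homomorphism onto $\{0,1\}$. Explicitly, $\top\in P$ and $\bot\notin P$; a meet $a\wedge b$ lies in $P$ exactly when both $a$ and $b$ do; and a join $a\vee b$ lies in $P$ exactly when at least one of them does. By the prime filter theorem for distributive lattices, every $a\neq\bot$ lies in some prime filter.

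\medskip
\noindent\textbf{Fact 1.} \emph{The value of a gate of type $(p,q)$ lies in a prime filter $P$ if and only if at least $q+1$ of its arguments do.}

Indeed, $\bigvee_{|I|=q+1}\bigwedge_{j\in I}z_j$ lies in $P$ exactly when, for some $I$, all the $z_j$ with $j\in I$ lie in $P$.

\medskip
\noindent\textbf{Fact 2.} \emph{A Boolean lattice $X$ with at least $2^n$ elements has a Boolean subalgebra $X_1$ with $n$ atoms, and a lattice homomorphism $X\to X_1$ that fixes $X_1$ pointwise.}

Any $2^n$ distinct elements generate a finite subalgebra with at least $n$ atoms. Merging some of these atoms gives pairwise disjoint elements $a_1,\dots,a_n\neq\bot$ with join $\top$. Let $X_1$ be the subalgebra they generate, and choose prime filters $P_j\ni a_j$. The map $b\mapsto\bigvee\{a_j:b\in P_j\}$ preserves meets and joins. It fixes $X_1$ because $a_i\notin P_j$ for $i\neq j$.

\end{document}
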